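# On the solvability of quasi-monotone polynomial variational inequalities over unbounded polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a polynomial mapping which is quasi-monotone on all of $\mathbb R^n$; it is then semistrictly quasi-monotone. We determine when the dual (Minty) variational inequality for $Q$ is solvable on a polyhedron, and deduce that every feasible variational inequality for $Q$ on a polyhedron has a solution. The dual solution set is itself a polyhedron. For integer data and fixed degree, this set is empty or contains a point of at most singly exponential norm, and one can decide which in polynomial time. The proofs rest on a structure theorem for the degenerate components of $Q$.

**Keywords:** Variational inequality; Semistrictly quasi-monotone mapping; Polynomial mapping; Frank–Wolfe theorem; Solution bound

## 1 Introduction

Optimality conditions, complementarity problems and many equilibrium models are variational inequalities over unbounded polyhedra. Projection and cutting-plane methods for such problems usually assume that the dual variational inequality has a solution, and their running time depends on how far away it is.

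Chang, Salahuddin, Wang and Liu [8] study the extragradient method for mappings that are semistrictly quasi-monotone on the whole space. They show that affine quasi-monotone mappings belong to this class [8, Lemma 2.7(ii)], and they use the statement that the dual problem is solvable on every closed convex set [8, Proposition 2.8]. That statement holds on compact sets [10], but fails on the whole space for a nonzero constant mapping. Their lemma, on the other hand, extends to polynomials of every degree. We therefore ask what remains of their proposition for these mappings. When does a dual solution exist on an unbounded set, what does the solution set look like, and how far away can it be?

Answers are known for affine mappings and for gradients. A feasible linear complementarity problem is solvable if its mapping is monotone [9] or pseudo-monotone [12]. The attainment theorem of Frank and Wolfe [11] extends to convex and quasi-convex polynomials [3, 4]. Slot, Steurer and Wiedmer [18] recently obtained singly exponential solution bounds for convex polynomials on polyhedra, and a polynomial-time test for unboundedness. In the other direction, Megiddo [16] gave a feasible but unsolvable complementarity problem whose mapping is quadratic and monotone on the orthant. The polynomial-time method of [2] assumes a compact feasible set and a dual solution, and [2] shows that deciding the latter assumption is coNP-complete in general.

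In this paper we answer the three questions for polynomial mappings that are quasi-monotone on $\mathbb R^n$ and for polyhedral feasible sets. We identify the only obstruction to a dual solution and derive a Frank–Wolfe theorem (Theorem 3.2 and Corollary 3.3). We prove that the dual solution set is a polyhedron and bound its distance from the origin (Theorem 4.3). For fixed degree we decide dual solvability in polynomial time (Theorem 4.5).

The mappings need not be multiples of monotone mappings or of gradients of quasi-convex functions (Example 5.1). The price of this generality is that our bounds are polynomial in the input size only for fixed degree or fixed dimension, whereas those of [18] are also polynomial in the degree. We do not know whether this restriction is necessary.

## 2 Preliminaries

Throughout, $Q:\mathbb R^n\to\mathbb R^n$ is a nonzero polynomial mapping of degree at most $d$, where $d\ge1$, and $Q$ is quasi-monotone on $\mathbb R^n$. We write $q_w(y)=\langle Q(y),w\rangle$. For a nonempty closed convex set $C$ with recession cone $\operatorname{rec}C$, put
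$$\operatorname{Sol}(C,Q)=\{p\in C:\langle Q(p),y-p\rangle\ge0\ \ \forall y\in C\},$$
$$\operatorname{DSol}(C,Q)=\{p\in C:\langle Q(y),y-p\rangle\ge0\ \ \forall y\in C\}.$$
These are the solution sets of $\mathrm{VI}(C,Q)$ and of the dual problem $\mathrm{DVI}(C,Q)$. "Generic" means outside the zero set of a nonzero polynomial.

**Definition 2.1** A mapping $F$ is

(a) *pseudo-monotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

(b) *quasi-monotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$;

(c) *semistrictly quasi-monotone* if, in addition to (b), $\langle F(x),y-x\rangle>0$ implies $\langle F(z),y-x\rangle>0$ for some $z$ strictly between $(x+y)/2$ and $y$.

**Remark 2.2** Our $Q$ satisfies (c), because a nonzero polynomial on a line has finitely many zeros. Also, if $x_0+Mz$ parametrizes the affine hull of $C$, then $z\mapsto M^{\mathsf T}Q(x_0+Mz)$ is a quasi-monotone polynomial mapping with the same primal and dual problems. If it vanishes, every point of $C$ solves both. So we may assume that $C$ has interior points whenever this is convenient.

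Generalized monotonicity depends only on directions (cf. [14]), so we first normalize $Q$. Write $Q(p+h)=Q_p(h)+\text{higher-order terms}$, where $Q_p\ne0$ is homogeneous of degree $k(p)$. Let $Z=\{p:k(p)\text{ is odd}\}$.

**Lemma 2.3**

(i) *For $p\notin Z$, the nonzero values of $Q_p$ are positive multiples of one unit vector $\xi(p)$. Put $\xi=0$ on $Z$. Then $Q=\|Q\|\xi$, and $\xi$ is pseudo-monotone on $\mathbb R^n$ and continuous at every point outside $Z$.*

(ii) *$Z=\operatorname{DSol}(\mathbb R^n,Q)$, and this set is empty or a translate of $\{w:q_w\equiv0\}$.*

*Proof* Let $\Gamma(p)$ be the set of limits of $c_jQ(p_j)$ with $c_j\ge0$ and $p_j\to p$. It contains all values of $Q_p$, the graph of $\Gamma$ is closed, and
$$\eta\in\Gamma(x),\quad \eta'\in\Gamma(y),\quad \langle\eta,y-x\rangle>0\quad\Longrightarrow\quad\langle\eta',y-x\rangle\ge0.\tag{2.1}$$
If $k(p)$ is odd, then $\Gamma(p)$ contains two opposite nonzero vectors. By (2.1), $\langle Q(y),y-p\rangle\ge0$ off a hyperplane, hence everywhere.

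Let $k(p)$ be even, and consider the odd polynomial $\psi(h)=\langle Q_p(h),h\rangle$. We claim that $\psi\not\equiv0$. The mapping $Q_p$ is quasi-monotone, being a limit of rescalings of $Q$. If $\psi\equiv0$ and $\langle Q_p(h),y\rangle>0$, comparing $y$ with $h$ and with $-h$ gives $\langle Q_p(y),h\rangle=0$. This holds on a nonempty open set of pairs $(h,y)$, so $Q_p=0$, which is absurd.

Thus $\psi$ takes negative values, and $p\notin\operatorname{DSol}(\mathbb R^n,Q)$. By (2.1) and oddness, $\langle\eta,h\rangle\psi(h)\ge0$ for all $\eta\in\Gamma(p)$ and all $h$. Hence $\Gamma(p)$ is a single ray $\mathbb R_+\xi(p)$.

We have shown that $Z=\operatorname{DSol}(\mathbb R^n,Q)$, a closed convex set. Continuity of $\xi$ off $Z$ follows from the closedness of the graph of $\Gamma$. Now let $\langle\xi(x),y-x\rangle\ge0$ with $y\notin Z$. Approximate $y$ by points $y'$ with $Q(y')\ne0$ if $x\in Z$, and by points with $\langle\xi(x),y'-x\rangle>0$ otherwise. In both cases $\langle\xi(y'),y'-x\rangle\ge0$. Pseudo-monotonicity follows in the limit.

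On any line, $k(\cdot)$ is constant outside a finite set. Hence $Z$ contains the line through any two of its points. The dual inequality along such a line $p+\mathbb Rw$ forces $q_w\equiv0$. Conversely, $q_w\equiv0$ gives $Z+w=Z$. ∎

Inequalities $\langle\xi(y),h\rangle\ge0$ pass to the limit in $(y,h)$, by continuity off $Z$ and trivially on $Z$. We use this without further comment. Put $S(C)=\operatorname{Sol}(C,\xi)$.

**Lemma 2.4**

(i) *$S(C)=\operatorname{DSol}(C,\xi)\subset\operatorname{Sol}(C,Q)\cap\operatorname{DSol}(C,Q)$. This set is nonempty if $C$ is bounded.*

(ii) *If a polynomial mapping $P$ satisfies $P=\|P\|\xi$ and $P\not\equiv0$ on $C$, then $S(C)=\operatorname{DSol}(C,P)$. In particular, $S(C)=\operatorname{DSol}(C,Q)$ if $C$ has interior points.*

(iii) *For every affine subspace $L\not\subset Z$ there are $k\le d$ and $h\in\{0,\dots,d\}^n$ such that $Q^L:=\partial_h^kQ$ satisfies $Q^L=\|Q^L\|\xi$ and $Q^L\not\equiv0$ on $L$.*

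*Proof* (i) Pseudo-monotonicity gives $S(C)\subset\operatorname{DSol}(C,\xi)$, and letting $y\to p$ along segments gives the converse. For bounded $C$, either $C$ meets $Z$, or $\xi$ is continuous on $C$ and the Hartman–Stampacchia theorem applies.

(ii) The set where $P\neq0$ is dense in $C$.

(iii) Let $k$ be the minimum of $k(\cdot)$ on $L$. It is attained on a dense subset of $L$, so it is even. At $p\in L$, the vector $\partial_h^kQ(p)$ equals $k!\,Q_p(h)$ if $k(p)=k$, and is zero otherwise. Finally, a nonzero polynomial of degree at most $d$ cannot vanish on all of $\{0,\dots,d\}^n$. ∎

**Definition 2.5** A vector $u$ is *flat* if $q_u$ does not take both signs on any line $x+\mathbb Ru$. A subspace is flat if all its vectors are flat.

The flat vectors form a closed set. Replacing $q_u$ by $\langle\xi(\cdot),u\rangle$ gives the same notion, since a sign change persists on nearby parallel lines.

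**Lemma 2.6** *Let $u\ne0$, and let $P(t)$ be a nonzero vector polynomial with $P(t)\in\mathbb R_+\xi(x+tu)$ for all $t$. Put $\varphi(t)=\langle P(t),u\rangle$ and write*
$$\langle P(t),x+tu-y\rangle=t^m\alpha(y)+\text{lower powers of }t,\tag{2.2}$$
*where $\alpha$ is a nonzero affine function. Exactly one of the following holds:*

(i) *$q_u\equiv0$;*

(ii) *$q_u\not\equiv0$, $m$ is odd, $\alpha$ is constant along $u$, and $\operatorname{sign}\langle\xi(y),u\rangle=\operatorname{sign}\alpha(y)$ for all $y\in\mathbb R^n$;*

(iii) *$m$ is even, $\deg P=\deg\varphi=m-1$, and $\varphi$ has positive leading coefficient.*

*The vector $u$ is flat precisely in cases* (i) *and* (ii).

*Proof* When (2.2) is negative, pseudo-monotonicity gives $\langle\xi(y),y-x-tu\rangle\ge0$. Letting $t\to\pm\infty$, we get
$$\alpha(y)<0\Rightarrow\langle\xi(y),u\rangle\le0,\qquad(-1)^m\alpha(y)<0\Rightarrow\langle\xi(y),u\rangle\ge0.\tag{2.3}$$
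At $y=x$, expression (2.2) equals $t\varphi(t)$. Its gradient in $y$ shows that $P(t)=-t^m\nabla\alpha+\text{lower powers}$.

Suppose that $m$ is even. If $\alpha$ is negative somewhere, then $q_u$ vanishes on an open set, and (i) holds. Otherwise $\alpha$ is a positive constant, and (iii) holds. In that case $\varphi$ changes sign, so $u$ is not flat.

Suppose that $m$ is odd and $q_u\not\equiv0$. Since $\deg\varphi<m$, we have $\langle\nabla\alpha,u\rangle=0$. By (2.3), $\alpha(y)\langle\xi(y),u\rangle\ge0$, and $\alpha(y)=0$ implies $\langle\xi(y),u\rangle=0$.

It remains to exclude a point $y$ with $\langle\xi(y),u\rangle=0$ and $\alpha(y)\ne0$. On the line $L=y+\mathbb Ru$, the function $\langle\xi,u\rangle$ has weakly the sign of $\alpha(y)$, while $t\langle\xi(y+tu),u\rangle\ge0$ by pseudo-monotonicity. So it vanishes on a half-line. By Lemma 2.3(ii), $L\not\subset Z$, and therefore $\langle Q^L,u\rangle\equiv0$ on $L$.

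Apply the preceding paragraphs to $Q^L(y+tu)$. We obtain a nonconstant affine function $\tilde\alpha$ with $\tilde\alpha(y)=0$. Its exponent in (2.2) is odd because $q_u\not\equiv0$, so $\tilde\alpha q_u\ge0$. Then $\alpha\tilde\alpha\ge0$ everywhere. This is impossible, since $\tilde\alpha$ changes sign at $y$ and $\alpha$ does not. ∎

For flat $u$ we denote the function in (ii) by $\alpha_u$, and we put $\alpha_u=0$ in case (i). It is unique up to a positive factor. If it is nonconstant, $q_u$ vanishes on its zero hyperplane. Thus $q_u=g_u\alpha_u$ with a polynomial $g_u\ge0$.

**Lemma 2.7** *Let $L\not\subset Z$ be an affine subspace, and let $W$ be a subspace of its direction space. Let $\delta$ be the largest degree of the polynomials $t\mapsto\langle Q^L(x+tw),w\rangle$ with $x\in L$, $w\in W$.*

(i) *If $\delta$ is even, or all these polynomials vanish, then $W$ is flat.*

(ii) *If $\delta$ is odd, then a generic $w\in W$ is not flat, and $\deg_tQ^L(x+tw)\le\delta$ for all $x\in L$, $w\in W$.*

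*In particular, a convex cone of flat vectors spans a flat subspace.*

*Proof* Apply Lemma 2.6 at generic $(x,w)$. Flatness and the degree bound both pass to limits. For the last assertion take $L=\mathbb R^n$, and note that a convex cone has interior points in its span. ∎

## 3 Existence theorem

Bianchi, Hadjisavvas and Schaible [5] proved that if $F$ and $-F$ are both pseudo-monotone on $\mathbb R^n$, then $F$ is a positive function times an affine mapping with skew linear part. The next theorem is a counterpart along a subspace, with no such two-sided hypothesis in the other directions.

**Theorem 3.1** *If $W$ is a flat subspace, there are a nonzero polynomial $g\ge0$ and an affine mapping $a:\mathbb R^n\to W$ such that*
$$\langle Q(y),w\rangle=g(y)\langle a(y),w\rangle,\qquad\operatorname{sign}\langle\xi(y),w\rangle=\operatorname{sign}\langle a(y),w\rangle\tag{3.1}$$
*for all $y\in\mathbb R^n$ and $w\in W$. The linear part $B$ of $a$ satisfies $\langle Bw,w\rangle=0$ on $W$.*

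*Proof* If $\Lambda=\{q_w:w\in W\}$ has dimension at most one, this is Lemma 2.6. Assume that $\dim\Lambda\ge2$. Let $u,v\in W$ be such that $q_u,q_v$ are linearly independent, and put $\Pi=\operatorname{span}(u,v)$. We claim that $\rho=q_v/q_u$ is a quotient of affine functions. The claim does not depend on the choice of basis in $\Pi$.

*Case 1: some $\alpha_w$ with $w\in\Pi$ is not constant along $\Pi$.* We may assume that $w=u$, so that $s_1=\langle\nabla\alpha_u,v\rangle\ne0$. On a generic line parallel to $u$, we have $Q(x+tu)=-t^m\nabla\alpha_u+\cdots$ up to a positive factor, with $m$ odd. So $q_v$ changes sign on this line, and $s_2=\langle\nabla\alpha_v,u\rangle\ne0$. In particular, $\nabla\alpha_u$ and $\nabla\alpha_v$ are independent.

For $\lambda>0$, the function $\alpha_{u+\lambda v}$ is positive where $\alpha_u,\alpha_v>0$ and negative where $\alpha_u,\alpha_v<0$. Hence it vanishes on $\{\alpha_u=\alpha_v=0\}$ and is a linear combination of $\alpha_u$ and $\alpha_v$. Being constant along $u+\lambda v$, it is a nonzero multiple of $s_2\alpha_u-\lambda s_1\alpha_v$. At a point with $Q\ne0$ and $\alpha_u<0<\alpha_v$, choose $\lambda=-q_u/q_v$. Then $\alpha_{u+\lambda v}$ vanishes there, so
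$$q_u/q_v=-s_2\alpha_u/(s_1\alpha_v).$$
This identity holds on an open set, which proves the claim.

*Case 2: every $\alpha_w$ with $w\in\Pi$ is constant along $\Pi$.* Taking $w=v-\rho(y)u$, we see that $\rho$ is constant on translates of $\Pi$, wherever it is defined. We show that $\rho$ is constant or fractional linear on each line $x_0+\mathbb Re$ with $q_u(x_0)\ne0$. We may assume that $q_u(x_0)>0$ and $e\notin\Pi$.

Use the coordinates $y=x_0+se+z_1u+zv$, with $s$ in a small interval around $0$ and $z_1,z$ arbitrary. On this slab $\alpha_u>0$, so $q_u>0$ at generic points. There
$$N=(q_e,q_u,q_v)/q_u=(\mu,1,\rho(s))$$
is pseudo-monotone. For every $\lambda\in\mathbb R$, the vector $h=(1,-\mu-\lambda\rho,\lambda)$ satisfies $\langle N,h\rangle=0$, and therefore $\langle DN\,h,h\rangle\ge0$. Regard $\mu$ as a rational function of $s$, $z$ and $\sigma=z_1+\rho(s)z$. The inequality becomes
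$$\mu_s+(\rho'z-\mu)\mu_\sigma+\lambda(\mu_z+\rho')\ge0.$$
Since $\lambda$ is arbitrary, $\mu=\kappa(s,\sigma)-\rho'z$ with $\kappa$ rational, and
$$(2\rho'\kappa_\sigma-\rho'')z+\kappa_s-\kappa\kappa_\sigma\ge0.$$
Since $z$ is arbitrary, $2\rho'\kappa_\sigma=\rho''$. If $\rho$ is nonconstant, then $\kappa=r(s)\sigma+\kappa_0(s)$ with $r=\rho''/(2\rho')$, and
$$(r'-r^2)\sigma+\kappa_0'-r\kappa_0\ge0.$$
Since $\sigma$ is arbitrary, $r'=r^2$. This says that the Schwarzian derivative of $\rho$ vanishes, so $\rho(s)$ is fractional linear. Coprime polynomials keep their degrees and stay coprime on a generic line, so the claim follows.

Now write $q_w=g\,a_w$, where $g$ is a greatest common divisor of $\Lambda$. If $a_u\ne0$, then for generic $v\in W$ the polynomial $a_v$ is independent of $a_u$ and coprime to it. By the claim, $a_u$ is affine.

Since $\dim\Lambda\ge2$, some $a_w$ is nonconstant and does not divide $g$. Then $q_w$ changes sign across an open piece of $\{a_w=0\}$, so $\alpha_w$ is a nonzero multiple of $a_w$. From $\alpha_wq_w\ge0$ we see that $g$ does not change sign, and we may take $g\ge0$. Now every $a_w$ is a positive multiple of $\alpha_w$. As $a_w$ is linear in $w$, the theorem follows from Lemma 2.6. ∎

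Put
$$E(C)=\{u\in\operatorname{rec}C:\langle\xi(y),u\rangle\le0\ \ \forall y\in C\}.$$
Every $u\in E(C)$ is flat. Indeed, for $x\in C$, either the line $x+\mathbb Ru$ lies in $Z$ and $q_u\equiv0$, or case (iii) of Lemma 2.6 is excluded on this line. By Lemma 2.7, the span of $E(C)$ is flat. We call $u\in\operatorname{rec}C$ an *escape direction* if $\langle\xi(y),u\rangle<0$ for all $y\in C$.

**Theorem 3.2** *Let $C$ be a nonempty polyhedron. Then $S(C)=\emptyset$ if and only if $C$ has an escape direction.*

*Proof* A point $p\in S(C)$ satisfies $\langle\xi(p),u\rangle\ge0$ for all $u\in\operatorname{rec}C$, which excludes an escape direction. For the converse we use induction on $\dim C$. The first step is the classical truncation argument (cf. [6]).

Suppose that $S(C)=\emptyset$. Let $C_r=C\cap\{\|y\|\le r\}$, and take $p_r\in S(C_r)$ for large $r$. Then $\|p_r\|=r$, since otherwise $p_r\in S(C)$. Along a sequence, $p_r/r\to u$, and the dual inequalities give $u\in E(C)$. Thus $\alpha_u\le0$ on $C$. Put $F=C\cap\{\alpha_u=0\}$. If $F=\emptyset$, then $u$ is an escape direction.

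Suppose that $F=C$. For large $r$ in our sequence, $p_r-u\in C$, because the slack of each constraint not parallel to $u$ tends to infinity. Also $\|p_r-u\|<r$. Since $\langle\xi,u\rangle=0$ on $C$, the point $p_r-u$ lies in $\operatorname{DSol}(C_r,\xi)$, hence in $S(C)$. This is a contradiction.

So let $F$ be a nonempty proper face. Note that $u\in\operatorname{rec}F$. We claim that $S(F)=\emptyset$. If $p\in S(F)$, then $p+tu\in S(F)$ for all $t>0$, by the dual inequality. The tangent cone of $C$ at $p+tu$ does not depend on $t>0$ and is finitely generated. Each generator $h$ satisfies $\langle\nabla\alpha_u,h\rangle\le0$.

If equality holds, then $h$ is tangent to $F$, so $\langle\xi(p+tu),h\rangle\ge0$. Otherwise the point $y=p-h$ has $\alpha_u(y)>0$, so $\langle\xi(y),p+tu-y\rangle>0$ for large $t$. Pseudo-monotonicity then gives
$$0\le\langle\xi(p+tu),tu+h\rangle=\langle\xi(p+tu),h\rangle.$$
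Hence $p+tu\in S(C)$ for large $t$, a contradiction. The claim follows.

By induction, $F$ has an escape direction $v$. Since $u,v\in E(F)$, Theorem 3.1 applies to their span. Write $a_w=\langle a(\cdot),w\rangle$. Then $a_u\le0$ on $C$, with equality exactly on $F$, and $a_v<0$ on $F$.

Generate $C$ by finitely many points and rays. The generating points where $a_u=0$ lie in $F$. The generating rays along which $a_u$ is constant lie in $\operatorname{rec}F$, so $a_v$ does not increase along them. Therefore $\lambda a_u+a_v<0$ on $C$ for large $\lambda$. By (3.1), $\lambda u+v$ is an escape direction. ∎

**Corollary 3.3** *Let $C$ be a nonempty polyhedron.*

(i) *If $C$ has interior points, then $\mathrm{DVI}(C,Q)$ is unsolvable if and only if $q_u=g\alpha$ for some $u\in\operatorname{rec}C$, some nonzero polynomial $g\ge0$ on $\mathbb R^n$, and some affine function $\alpha$ that is negative on $C$.*

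(ii) *$\mathrm{VI}(C,Q)$ is solvable if and only if it is feasible, that is, some $x\in C$ satisfies $\langle Q(x),u\rangle\ge0$ for all $u\in\operatorname{rec}C$. If such an $x$ has $Q(x)\neq0$, then $\mathrm{DVI}(C,Q)$ is solvable as well.*

*In particular, if $x\ge0$ and $Q(x)\ge0$ for some $x$, then there is $p\ge0$ with $Q(p)\ge0$ and $\langle Q(p),p\rangle=0$.*

*Proof* (i) An escape direction is flat, so it has such a factorization. Conversely, the factorization gives $u\in E(C)$, and then $\alpha$ is a positive multiple of $\alpha_u$. So $u$ is an escape direction.

(ii) Every solution is feasible. Let $x$ be feasible. If $Q(x)=0$, then $x$ is a solution. Otherwise $\xi(x)$ rules out an escape direction, and Lemma 2.4(i) applies. ∎

## 4 Solution bound theorem

For the quantitative statements, let $Q$ and the inequalities defining $C$ have integer coefficients of at most $\tau$ bits. For real data, all statements about sizes are to be ignored.

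The *size* of a rational vector or polynomial is the largest bit length among a common denominator and the corresponding numerators. A subspace is measured by a basis, and an affine subspace by a basis and a point. We use two kinds of standard operations:

- solving linear systems in $O(n)$ unknowns, by Cramer's rule;
- differentiation, affine substitution and exact division of polynomials of degree $O(d)$ (for division, see Gelfond's inequality [7, Section 1.6]).

Each multiplies sizes by at most $(2nd)^{O(1)}$. We call an object *small* if its size is at most
$$\tau(2nd)^{c\min(n,d)},$$
and $K$ denotes any positive number whose logarithm obeys this bound. Here $c$ is an absolute constant which may change from line to line. A nonzero small rational has absolute value between $1/K$ and $K$.

Two consequences will be used. First, if $y\notin Z$ is small, then $\xi(y)$ is a positive multiple of a small vector, by Lemma 2.4(iii) with $L=\{y\}$. Second, if $W$ is small and flat, then $a$ in (3.1) can be chosen small. This is trivial if all $q_w$ vanish. Otherwise take a small $u\in W$ with $q_u\not\equiv0$, read $\langle a,u\rangle$ from (2.2) on a small line, and find $g$ and the other components of $a$ by division.

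**Lemma 4.1** *Let $L\not\subset Z$ be a small affine subspace with direction space $U$. There are at most $n$ small pairs $(x_j,w_j)\in L\times U$ with the following properties. Each $Q^L(x_j+tw_j)$ has odd degree $\delta_j$ in $t$. If $\theta_j$ is its leading coefficient, then*
$$W=\{w\in U:\langle\theta_j,w\rangle=0\ \text{for all }j\}$$
*is small and flat.*

*Proof* Start with $W^0=U$. Given $W^i$, let $\delta$ be as in Lemma 2.7. Unless $\delta$ is odd, $W^i$ is flat and we stop. If $\delta$ is odd, let $\theta(x,w)$ be the coefficient of $t^\delta$ in $Q^L(x+tw)$, and put
$$W^{i+1}=\{v\in W^i:\langle\theta(x,w),v\rangle=0\ \ \forall x\in L,\ w\in W^i\}.$$
By Lemma 2.7(ii), the nonzero values of $\theta$ are leading coefficients. Since $\theta$ has degree at most $d$, the subspace $W^{i+1}$ is cut out by $\dim W^i-\dim W^{i+1}$ values of $\theta$ at points with coordinates in $\{0,\dots,d\}$, relative to the chosen bases.

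Both the dimension and $\delta$ strictly decrease from $W^i$ to $W^{i+1}$. So there are at most $\min(n,d)$ steps, and each multiplies sizes by at most $(2nd)^{O(1)}$. ∎

**Lemma 4.2** *Let $L$ be a small affine subspace with direction space $U$, and suppose that $S(L)\ne\emptyset$. Then $S(L)=p_0+V$, where $\|p_0\|\le K$ and*
$$V=\{w\in U:\langle\xi,w\rangle=0\text{ on }L\}$$
*is small and flat.*

*Proof* If $L\subset Z$, this follows from Lemma 2.3(ii). Otherwise $S(L)=\operatorname{DSol}(L,Q^L)$. By Lemma 2.3(ii) applied to the restriction of $Q^L$ to $L$, this set is a translate of $V$; the same is clear if the restriction vanishes. The subspace $V$ is defined by the linear equations $\langle Q^L,w\rangle\equiv0$ on $L$. So it is small, and it lies in the flat subspace $W$ of Lemma 4.1.

Fix a small $x_0\in L$, and take $p_0\in S(L)$ with $p_0-x_0\perp V$. Write $p_0-x_0=e+w$ with $w\in W$ and $e\in U\cap W^\perp$. Put $R=1+\|p_0-x_0\|$. At $y=x_j+tw_j$ with $|t|\ge1$, the dual inequality gives
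$$t^{\delta_j}\langle\theta_j,p_0-x_0\rangle\le K|t|^{\delta_j+1}+KR|t|^{\delta_j-1}.$$
As $\delta_j$ is odd, the choices $t=\pm\sqrt R$ give $|\langle\theta_j,e\rangle|\le K\sqrt R$. Hence $\|e\|\le K\sqrt R$.

Let $a$ be a small affine mapping as in (3.1) for $W$. Since $\xi(p_0)\perp U$, we have $a(p_0)=0$. So $a$ has a small zero $y_0\in L$, and $a(L)$ is a subspace. By (3.1), $a(L)=W\cap V^\perp$, which contains $w$. Choose small $v_i\in U$ such that the vectors $a(y_0+v_i)$ form a basis of $a(L)$.

For $y=y_0\pm v_i$, let $\eta$ be a small positive multiple of $\xi(y)$. By (3.1), the projection of $\eta$ onto $W$ is a positive multiple of $a(y)=\pm a(y_0+v_i)$. The factor is at least $1/K$, because both vectors are small. The dual inequality gives
$$\langle\eta,w\rangle\le\langle\eta,y-x_0\rangle-\langle\eta,e\rangle\le K\sqrt R.$$
Thus $|\langle a(y_0+v_i),w\rangle|\le K\sqrt R$ for all $i$, and so $\|w\|\le K\sqrt R$. Altogether $R\le K\sqrt R$, which gives $R\le K$. ∎

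**Theorem 4.3** *Let $C$ be a nonempty polyhedron. Then $\operatorname{DSol}(C,Q)$ is a polyhedron. If it is nonempty and the data are integers of at most $\tau$ bits, it contains a point $p$ with*
$$\log_2(1+\|p\|)\le\tau(2nd)^{c\min(n,d)},$$
*where $c$ is an absolute constant.*

*Proof* By Remark 2.2 we may assume that $\operatorname{DSol}(C,Q)=S(C)\neq\emptyset$. Let $F$ be the smallest face of $C$ containing the convex set $S(C)$. Then $\operatorname{ri}S(C)\subset\operatorname{ri}F$ [17, Sections 6 and 18]. Let $L$ be the affine hull of $F$, and let $U$ be its direction space.

The tangent cone of $C$ at points of $\operatorname{ri}F$ contains $U$ and has finitely many small generators $h_i$. It also contains the tangent cone at every other point of $F$. A point of $\operatorname{ri}S(C)$ satisfies $\langle\xi,h_i\rangle\ge0$ for all $i$, and by taking limits so does every point of $S(C)$. With $S(L)=p_0+V$ as in Lemma 4.2, we therefore have
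$$S(C)=C\cap S(L)\cap\bigcap_iM_{h_i},\qquad M_h=\{p\in S(L):\langle\xi(p),h\rangle\ge0\}.\tag{4.1}$$
Apply Theorem 3.1 to $V$. The mapping $a$ vanishes on $L$, so $a(y)=B(y-p_0)$ with $B$ small.

Let $p\in M_h$, and let $w\in V$ satisfy $\langle Bh,w\rangle\le0$. Put $y=p+w+\varepsilon h$ with $\varepsilon>0$. Since $\xi(p)\perp U$, we have $\langle\xi(p),y-p\rangle\ge0$, hence $\langle\xi(y),w+\varepsilon h\rangle\ge0$. Since $\langle a(y),w\rangle=\varepsilon\langle Bh,w\rangle\le0$, we also have $\langle\xi(y),w\rangle\le0$. So $\langle\xi(y),h\rangle\ge0$, and letting $\varepsilon\to0$ gives $p+w\in M_h$.

The set $M_h$ is closed, and it is nonempty for $h=h_i$. Hence $M_{h_i}=S(L)$ if $Bh_i=0$, and otherwise
$$M_{h_i}=\{p\in S(L):\langle Bh_i,p-p_0\rangle\le\gamma_i\},\qquad\gamma_i\in(-\infty,+\infty].$$
By (4.1), $S(C)$ is a polyhedron.

Next we show that $\gamma_i\ge-K$. Fix a small $x_0\in L$ and put $y=x_0-h_i$, so that $a(y)=-Bh_i\ne0$. A small positive multiple $\eta$ of $\xi(y)$ satisfies $\langle\eta,-Bh_i\rangle>0$, and this number is at least $1/K$. So for some $0\le t\le K$, the point $p=p_0-tBh_i$ of $S(L)$ satisfies $\langle\eta,p-y\rangle\ge0$. Then
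$$0\le\langle\xi(p),p-x_0+h_i\rangle=\langle\xi(p),h_i\rangle.$$
Thus $p\in M_{h_i}$, and $\gamma_i\ge-t\|Bh_i\|^2\ge-K$.

We have described $S(C)$ by a consistent linear system with small coefficient rows, which $p_0$ violates by at most $K$. By Hoffman's theorem [15], the distance from a point to the solution set of such a system is at most its largest violation times a constant depending only on the rows. By Cramer's rule this constant is at most $K$. Hence $\operatorname{dist}(p_0,S(C))\le K$. ∎

Theorem 4.3 supplies the radius needed to apply methods for compact sets, such as [2], to an unbounded polyhedron. The following procedure decides whether there is a dual solution to look for. Quasi-monotonicity is taken as a promise, since testing it is NP-hard [1].

**Algorithm 4.4** *Data:* $Q$ and a nonempty polyhedron $C$, with integer coefficients.

*Step 0:* Restrict the problem to the affine hull of $C$. If the restricted mapping vanishes, answer "solvable" and stop.

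*Step 1:* Compute a rational point $u$ in the relative interior of $E(C)$.

*Step 2:* If $\max_C\alpha_u<0$, answer "unsolvable" and return $u$. Otherwise answer "solvable".

**Theorem 4.5** *For fixed $d$, Algorithm 4.4 decides in polynomial time whether $\mathrm{DVI}(C,Q)$ has a solution.*

*Proof* After Step 0, $C$ has interior points. Apply Theorem 3.1 to the span of $E(C)$. If $w$ is an escape direction, then $u=\varepsilon w+w'$ for some $\varepsilon>0$ and $w'\in E(C)$, so $u$ is an escape direction too. Correctness now follows from Theorem 3.2.

Steps 0 and 2 need only linear programming and polynomial arithmetic. For Step 1 we use the following result [13, Sections 6.4–6.5]. A relative interior point of a rational polyhedron can be found in polynomial time, given a polynomial-time separation routine and a polynomial bound on the size of each inequality in some description. We verify both hypotheses.

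*Description.* Let $\Phi$ be the smallest face of $\operatorname{rec}C$ containing $E(C)$. Put $U=\operatorname{span}\Phi$ and $L=x_0+U$, where $x_0\in C$ is small. Let $v\in\operatorname{ri}E(C)\subset\operatorname{ri}\Phi$. The linear part of $\alpha_v$ is nonpositive on $\Phi$ and vanishes at $v$, so it vanishes on $U$. Hence $\langle\xi,v\rangle\le0$ on $L$.

If $L\subset Z$, put $W=U$, which is flat. Otherwise take $W$ from Lemma 4.1. Since the $\delta_j$ are odd, $\langle\theta_j,v\rangle=0$ for all $j$. In both cases $E(C)$ lies in a small flat subspace $W$, and
$$E(C)=\{w\in W\cap\operatorname{rec}C:\langle a(y),w\rangle\le0\ \ \forall y\in C\}$$
with $a$ small. Substituting small generating points and rays of $C$ gives a description by small inequalities.

*Separation.* Fix a rational $x\in C$ with $Q(x)\ne0$. It can be found by choosing its coordinates one at a time from a grid inside $C$. Let a rational vector $v\ne0$ be given. If $v\notin\operatorname{rec}C$, return a violated constraint. Otherwise apply Lemma 2.6 to $Q(x+tv)$.

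- In case (i), $v\in E(C)$.
- In case (ii), linear programming either shows that $\alpha_v\le0$ on $C$, so that $v\in E(C)$, or finds $y\in C$ with $\alpha_v(y)>0$.
- In case (iii), Cauchy's root bound gives $t>0$ with $q_v(x+tv)>0$, and we put $y=x+tv$.

Whenever $y$ is produced, any nonzero value $\eta$ of $Q_y$ satisfies $\langle\eta,v\rangle>0$ and $\langle\eta,\cdot\rangle\le0$ on $E(C)$. Such a value is again found by a coordinatewise grid search. ∎

**Remark 4.6** Deciding solvability of the primal problem is NP-hard, already for $d=4$. The mapping
$$Q(x)=\Big(\sum_ix_i^2(x_i-1)^2+\big(\textstyle\sum_ic_ix_i-c_0\big)^2\Big)e_1$$
is quasi-monotone, and $\mathrm{VI}(\mathbb R^n,Q)$ is solvable exactly when $\sum_ic_ix_i=c_0$ has a solution in $\{0,1\}^n$.

## 5 Examples

We first show that the results cannot be reduced to the monotone or the gradient case by rescaling.

**Example 5.1** For $z=(x,y)\in\mathbb R^2$, let
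$$Q(z)=\big(-y(x^2-xy+y^2),\ x(x^2+xy+y^2)\big).$$
Then $\langle Q(z),z\rangle=2x^2y^2$ and $\det DQ=3(x^2-xy-y^2)^2+6x^2y^2$. So $Q/\|Q\|$ is a local diffeomorphism of the unit circle which is homotopic to the identity, hence a diffeomorphism. For $h\neq0$, the zero set of $q_h$ is therefore one line through the origin.

If $h_1h_2\ne0$, then $q_h(z+th)$ is a cubic in $t$ with positive leading coefficient and one real zero. If $h$ lies on an axis, $q_h(z+th)$ has constant sign. Thus $Q$ is quasi-monotone. Its flat vectors form the two axes, so they do not form a subspace.

Suppose that $Q=\lambda F$ with a function $\lambda\ge0$ and a monotone mapping $F$. Off the origin, $F(x,0)=(0,xf(x))$ and $F(0,y)=(-yk(y),0)$, and monotonicity gives $xy(k(y)-f(x))\ge0$. Going through the four quadrants shows that $f$ and $k$ equal one constant $\gamma$. The monotone mapping $F(x,y)-\gamma(-y,x)$ then vanishes on both axes off the origin, hence everywhere. This contradicts $\langle Q(z),z\rangle\not\equiv0$.

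Finally, the points $z_j=(1,0),(0,1),(-1,0),(0,-1)$ satisfy $\langle Q(z_j),z_{j+1}-z_j\rangle=1$ cyclically. So $Q$ is not a nonnegative multiple of the gradient of a quasi-convex function, which would have to increase strictly around this cycle.

The remaining examples show that the hypotheses are needed.

**Example 5.2** Quasi-monotonicity on $C$ alone does not suffice. For convex quadratics $f=(f_1,\dots,f_m)$, the quadratic mapping
$$Q(x,\mu)=\Big(b+\sum_i\mu_i\nabla f_i(x),\ -f(x)\Big)$$
is monotone on $\mathbb R^k\times\mathbb R^m_+$.

- With $k=m=b=1$ and $f=(x-1)^2$, the problem on $\mathbb R^2_+$ is feasible at $(1,0)$ but has no solution. This is Megiddo's example [16].
- With $k=2$, $b=0$ and $f=\|x\|^2-1$, the dual solution set on $\mathbb R^2\times\mathbb R_+$ is a disc.
- With $b=0$ and Khachiyan's constraints $f_1=2-x_1$, $f_i=x_{i-1}^2-x_i$ (see [18]), dual solutions exist on $\mathbb R^k\times\mathbb R^k_+$, but all of them have $x_k\ge2^{2^{k-1}}$.

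**Example 5.3** Corollary 3.3(ii) fails for nonpolyhedral sets and in infinite dimensions, even for affine monotone mappings.

Take $Q(s,x,z)=(z,1,-s)$ on $C=\{s\ge x^2\}\subset\mathbb R^3$. The point $(0,0,1)$ is feasible. A solution would have $s=x=0$ and $zt^2+t\ge0$ for all real $t$, which is impossible.

In $\ell^2$, let $M=\operatorname{diag}(1/i)$, $b=(1/i)_{i\ge1}$, $Q(x)=Mx+b$ and $C=\{x:\langle b,x\rangle\ge-1\}$. The origin is feasible. A solution must satisfy $Q(x)\in\mathbb Rb$, which forces $x=0$ because $b$ is not in the range of $M$. But the origin is an interior point of $C$, and $Q(0)\neq0$.
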